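# Long-range and short-range Riesz gases with the same density profile dissipate each other's energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a harmonic trap in $d$ dimensions, a long-range Riesz gas with exponent $d-2<k<d$ has the same large-$N$ shape as the short-range gas with exponent $k'=2d/(k-d+2)$. The log-gas and the Calogero–Moser gas form one such pair. We ask whether the two gases remain related far from equilibrium. For the zero-temperature large-$N$ energy functionals, we show that the force fields of a long-range and a short-range gas have nonnegative overlap at every sufficiently regular density exactly when their ground states coincide. Each energy then decreases along bounded, sufficiently regular weak solutions of the overdamped dynamics of the other gas. The excess long-range energy decays at the optimal rate $e^{-2t}$, and so does the excess short-range energy if $k\ge0$. Behind this lies a sharp fractional Gagliardo–Nirenberg inequality, which we prove for all $d\ge1$ and $0<\gamma<1$. Among nonnegative functions with given $\int\rho$ and $\int\rho^{1+1/\gamma}$, the form $\int\rho^{1+1/\gamma}(-\Delta)^\gamma\rho$ is minimized only by rescaled translates of $(1-|x|^2)_+^\gamma$.

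---

*Introduction:* The trapped Riesz gas consists of $N$ particles with energy

$$H_k=\frac12\sum_i|x_i|^2+\frac J2\sum_{i\ne j}g(x_i-x_j),\qquad g(x)=\frac{|x|^{-k}}{k},$$

where $J>0$, and $g=-\ln|x|$ if $k=0$. Agarwal, Dhar, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] found its large-$N$ density on the line. After rescaling it is proportional to $(1-x^2)_+^{\gamma_k}$, with $\gamma_k=(k+1)/2$ for $-2<k<1$ and $\gamma_k=1/k$ for $k>1$. Every exponent between $0$ and $1$ therefore occurs twice: at some $k\in(-1,1)$, where the field theory is nonlocal, and at $k'=2/(k+1)$, where it is local.

The instance singled out in Ref. [1] is the semicircle, shared by the log-gas ($k=0$, $J=1$) and the Calogero–Moser gas ($k'=2$, $J=2$). Here there is an algebraic explanation [2], namely $H_2=\frac12|\nabla H_0|^2+\frac12N(N-1)$. Since the Hessian of $H_0$ is at least the identity, this gives

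$$\nabla H_0\cdot\nabla H_2\ \ge\ |\nabla H_0|^2=2(H_2-\min H_2)\tag{1}$$

in every configuration. Steepest descent of either energy thus lowers the other.

No such identity is known for other pairs, for example the dipolar gas $k'=3$ and its partner $k=-1/3$. Is their common profile an accident of the ground state, or do their forces also point the same way arbitrarily far from it?

We study this question for the large-$N$ functionals at zero temperature [1,3], in any dimension. For $d-2<k<d<k'$ these are

$$E_k[\rho]=\tfrac12V+U,\qquad E_{k'}[\rho]=\tfrac12V+J'\!\int\rho^m,\qquad m=1+\frac{k'}d,$$

where $\rho$ is a probability density, $J'>0$, $V=\int|x|^2\rho$ and $U=\frac J2\iint g(x-y)\rho(x)\rho(y)$. Set

$$\gamma=\frac{k-d+2}2\in(0,1),\qquad A=(-\Delta)^\gamma,\qquad b(x)=(1-|x|^2)_+^\gamma,\qquad M_b=\int b .$$

We use Getoor's formula [4]: in the unit ball $B\subset\mathbb R^d$,

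$$Ab=\Lambda_d:=4^\gamma\,\frac{\Gamma(1+\gamma)\Gamma(d/2+\gamma)}{\Gamma(d/2)} .\tag{2}$$

In a suitable unit of length, the minimizer of $E_k$ is $\rho_*=b/M_b$ [1,5,6]. In that unit,

$$-\Delta(Jg*\rho)=cA\rho,\qquad cA\rho_*=d\ \text{ in }B,\qquad Jg*\rho_*=\text{const}-\tfrac12|x|^2\ \text{ in }B,\tag{3}$$

with $c=dM_b/\Lambda_d$. The minimizer of $E_{k'}$ is proportional to $(R^2-|x|^2)_+^{d/k'}$. It equals $\rho_*$ exactly when

$$k'=\frac d\gamma\quad\Big(\text{that is, } m=1+\frac1\gamma\Big)\qquad\text{and}\qquad J'=\frac{M_b^{1/\gamma}}{2m}.\tag{4}$$

We then call the two gases *dual*. The second condition only makes the two radii equal.

The forces per particle are $F=-x-J\nabla g*\rho$ and $F'=-x-\nabla P/\rho$, where $P=(m-1)J'\rho^m$ is the pressure. The analogue of the left side of (1) is the overlap $Q=\int\rho\,F\cdot F'$. Integration by parts gives

$$Q[\rho]=V-Y-d\!\int\! P+c\langle P,A\rho\rangle,\qquad Y=\frac J2\iint\frac{\rho(x)\rho(y)}{|x-y|^k}.\tag{5}$$

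We take (5) as the definition of $Q$ on the class $\mathcal P$ of bounded probability densities in the Sobolev space $H^\gamma$ with finite second moment. With $G_\tau$ the kernel of $e^{\tau\Delta}$, the bracket is

$$\langle f_1,Af_2\rangle=\frac1{2|\Gamma(-\gamma)|}\int_0^\infty\frac{d\tau}{\tau^{1+\gamma}}\iint G_\tau(x-y)\,[f_1(x)-f_1(y)]\,[f_2(x)-f_2(y)]\,dx\,dy .\tag{6}$$

In this Letter we prove three results. The first controls the last term of (5), which couples the two field theories.

**(A) Sharp inequality.** *Let $d\ge1$, $0<\gamma<1$, $m=1+1/\gamma$ and $\theta=\gamma(1+2\gamma/d)$. For every nonzero $\rho\ge0$ with $M=\int\rho$ and $S=\int\rho^m$ finite,*

$$\langle\rho^m,(-\Delta)^\gamma\rho\rangle\ \ge\ \Lambda_d\,S\,\Big(\frac S{S_b}\Big)^{\theta}\Big(\frac M{M_b}\Big)^{1-m\theta},\tag{7}$$

*where*

$$M_b=\frac{\pi^{d/2}\Gamma(1+\gamma)}{\Gamma(d/2+1+\gamma)},\qquad S_b=\int b^m=\frac{\pi^{d/2}\Gamma(2+\gamma)}{\Gamma(d/2+2+\gamma)} .$$

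*The left side may be infinite. Equality holds if and only if $\rho=a\,(R^2-|x-x_0|^2)_+^\gamma$ for some $a,R>0$ and $x_0\in\mathbb R^d$.*

The second result answers the question. We write $\delta E=E[\rho]-\min E$.

**(B) Alignment of forces.** *Let $d-2<k<d<k'$. Then $Q\ge0$ on $\mathcal P$ if and only if the two gases are dual. In that case, for all $\rho\in\mathcal P$,*

$$Q[\rho]\ge2\,\delta E_k,\qquad\text{and, if }k\ge0,\qquad Q[\rho]\ge2\,\delta E_{k'} .\tag{8}$$

*The constant $2$ is optimal in both bounds. The second bound fails for $k<0$, a case that arises only for $d=1$.*

The third result concerns the overdamped equations

$$\partial_t\rho=\nabla\cdot(x\rho)+\Delta P,\tag{9}$$

$$\partial_t\rho=\nabla\cdot\big[\rho\,(x+J\nabla g*\rho)\big].\tag{10}$$

These are the porous medium equation [7] and the Caffarelli–Vázquez equation [8], each in a trap. By a *regular solution* we mean a weakly continuous curve of probability densities that solves the equation in distributions, with $\sup_t\|\rho_t\|_\infty$, $\sup_tV[\rho_t]$ and $\int\|\rho_t\|_{H^\gamma}^2dt$ finite on bounded time intervals.

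**(C) Mutual dissipation.** *Let the gases be dual. Along every regular solution of (9), $e^{2t}\delta E_k$ is nonincreasing. Along every regular solution of (10), $E_{k'}$ is nonincreasing, and so is $e^{2t}\delta E_{k'}$ if $k\ge0$. The rate $2$ cannot be increased.*

Every $m>2$ has the form $1+1/\gamma$. Hence the ordinary confined porous medium equation with any exponent $m>2$ has a Riesz energy as a second Lyapunov functional.

Inequalities of the form (7) are known with non-sharp constants, through the Stroock–Varopoulos and Sobolev inequalities [5,9]. Few explicit sharp constants are available for fractional Gagliardo–Nirenberg inequalities; see the discussion in Ref. [10]. We know of two earlier sharp cases of (7). The local endpoint $\gamma=1$ belongs to the family of Del Pino and Dolbeault [11], and the case $d=1$, $\gamma=1/2$ is the infinitesimal form of Voiculescu's free Stam inequality [12].

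The closest precedent for (B) and (C) is the link between the planar critical Keller–Segel model and a fast diffusion equation with the same steady states [13]. The general principle of exchanging two gradient flows is developed in Ref. [14]. Exponential decay of $E_k$ along its *own* flow (10) was proved for $d=1$ in Ref. [6].

Our proof of (A) uses the height function of Delgadino, Yan and Yao and their concavity principle [15]. The form in (7) contains a nonlinear weight to which that principle does not apply, so we linearize only the interaction between layers and keep the weight. The resulting operator is a fractional Laplacian in dimension $d+2$, a shift of dimension also used by Ferone and Volzone [16]. When $m=1+1/\gamma$, the weight is the one needed for a ground-state substitution, as in the theory of Hardy inequalities [17]. The details are in the Supplementary Material.

*Case 1: dual gases:* Let $\rho\in\mathcal P$, and let a star denote a value at $\rho_*$. Equation (3) and the virial identity $Y=-\int\rho\,x\cdot J\nabla g*\rho$ (Sec. IV of the Supplementary Material) give $Y_*=V_*$. Equation (4) gives $\nabla P_*=-x\rho_*$, so $d\int P_*=V_*$. By (3), $c\langle P_*,A\rho_*\rangle=V_*$ as well.

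Define $\lambda>0$ by $\int\rho^m=\lambda^{k'}\int\rho_*^m$. Then $\rho$ has the same $L^m$ norm as the dilated ground state $\rho_\lambda(x)=\lambda^d\rho_*(\lambda x)$. Since $k'\theta=k+2$, result (A) gives

$$d\!\int\! P=V_*\lambda^{k'},\qquad c\langle P,A\rho\rangle\ge V_*\lambda^{k'+k+2}.\tag{11}$$

Put $\ell_a=\int_1^\lambda z^{a-1}dz$, which is nondecreasing in $a$. In Sec. III of the Supplementary Material we show that

$$U-U_*\le U[\rho_\lambda]-U_*=V_*\ell_k .\tag{12}$$

Also $Y=V_*+k(U-U_*)$, including for $k=0$. Inserting this and (11) in (5),

$$Q\ge V-V_*-k(U-U_*)+V_*\lambda^{k'}(\lambda^{k+2}-1).$$

Now $2\delta E_k=V-V_*+2(U-U_*)$. Using (12) and $\ell_k\le\ell_{k+2}$, we obtain

$$\frac{Q-2\delta E_k}{V_*}\ge\lambda^{k'}(\lambda^{k+2}-1)-(k+2)\ell_k\ge(\lambda^{k'}-1)(\lambda^{k+2}-1)\ge0 .$$

Likewise $2\delta E_{k'}=V-V_*+2V_*\ell_{k'}$. For $k\ge0$, the bounds (12) and $\ell_{k'}\le\ell_{k'+2}$ give the same expression with the exponents exchanged:

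$$\frac{Q-2\delta E_{k'}}{V_*}\ge\lambda^{k}(\lambda^{k'+2}-1)-(k'+2)\ell_{k'}\ge(\lambda^{k}-1)(\lambda^{k'+2}-1)\ge0 .$$

This proves (8). For $\rho=\rho_*(\cdot-a)$, all three of $Q$, $2\delta E_k$ and $2\delta E_{k'}$ equal $|a|^2$, so the constant is optimal.

For $k<0$, take $\rho=\frac12[\rho_*(\cdot-a)+\rho_*(\cdot+a)]$ and let $|a|\to\infty$. Then $Q-2\delta E_{k'}=-Y+O(1)\to-\infty$, so the second bound fails.

To obtain (C), we show in Sec. IV of the Supplementary Material that the two energies are absolutely continuous in time, with

$$\frac{dE_k}{dt}=-Q\ \text{ along (9)},\qquad\frac{dE_{k'}}{dt}=-Q\ \text{ along (10)}.\tag{13}$$

The monotonicity statements follow from (8). The curve $\rho_*(x-e^{-t}a)$ solves both equations and attains the rate.

*Case 2: all other pairs:* Let $k'>d$ and $J'>0$ be arbitrary, and suppose that $Q\ge0$ on $\mathcal P$. We show that (4) must hold. Let $P^\circ$ and $Q^\circ$ be the pressure law and the overlap of the gas that is dual to the given long-range gas.

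Take $\rho=\rho_*+\epsilon\psi$ with $\psi\in C_c^\infty(B)$ and $\int\psi=0$. This belongs to $\mathcal P$ for small $|\epsilon|$. Since $cA\rho_*=d$ in $B$, Eq. (5) becomes

$$Q[\rho]=V-Y+\epsilon\,c\,\langle P(\rho),A\psi\rangle,$$

and similarly for $Q^\circ$. Both overlaps are nonnegative and vanish at $\epsilon=0$, so both have zero derivative there. Subtracting gives $\langle\Omega,A\psi\rangle=0$ for all such $\psi$, where

$$\Omega=P(\rho_*)-P^\circ(\rho_*)=a_1(1-|x|^2)_+^{\gamma m}-a_2(1-|x|^2)_+^{\gamma+1},\qquad a_1,a_2>0 .$$

Hence $A\Omega$ is constant in $B$. By (2), $A(\Omega-a_3b)=0$ in $B$ for some constant $a_3$.

The function $\Omega-a_3b$ is continuous, smooth in $B$ and zero outside. Its fractional Laplacian would be nonzero at a positive maximum or a negative minimum, so $\Omega=a_3b$. Both exponents in $\Omega$ exceed $\gamma$, which forces $a_3=0$. Therefore $\gamma m=\gamma+1$ and $a_1=a_2$, which is (4). This completes the proof of (B).

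*Conclusions:* The repetition of density profiles found in Ref. [1] reflects a relation between the two gases that holds far from equilibrium. At large $N$, the alignment of forces in (1) extends to every dual pair in every dimension. It holds for no other pair with $d-2<k<d<k'$. The role of the Calogero identity is taken by the sharp inequality (7).

We have worked with the continuum functionals throughout. It would be interesting to estimate the finite-$N$ error in (8), and to see whether some form of the alignment survives at temperatures where the entropy competes with the energy.

---

# Supplementary Material

Throughout, $m=1+1/\gamma>2$, $\nu=d/2$, and $\omega$ is the volume of the unit ball. For a radial function $f$, we write $\bar f(r)$ for its average over the ball of radius $r$ in $\mathbb R^d$. The symmetric decreasing rearrangement of $\rho$ is $\rho^\sharp$.

We use Riesz's inequality $\langle f_1,G_\tau*f_2\rangle\le\langle f_1^\sharp,G_\tau*f_2^\sharp\rangle$ for nonnegative functions. Since $G_\tau$ is strictly decreasing, finite nonzero equality forces $f_1,f_2$ to be translates of $f_1^\sharp,f_2^\sharp$ by a common vector [18].

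## I. Layer representation of the density

### A. The height function

Let $\rho\ge0$ be bounded, with mass $M_b$. Following Ref. [15], define $h(s)$ for $0<s<M_b$ by

$$\int\min\{\rho,h(s)\}=s .$$

Thus $h$ is the inverse of the concave function $a\mapsto\int_0^a|\{\rho>a'\}|\,da'$. It is increasing and convex, with $h(0)=0$ and $h(M_b)=\|\rho\|_\infty$. Its slope is $p(s):=h'(s)=1/|\{\rho>h(s)\}|$ almost everywhere.

Let $u_p$ be the uniform probability density on the centered ball of volume $1/p$. The layer-cake formula with the substitution $a=h(s)$ gives

$$\rho^\sharp=\int_0^{M_b}u_{p(s)}\,ds,\qquad(\rho^\sharp)^m=m\int_0^{M_b}h(s)^{m-1}u_{p(s)}\,ds .\tag{S1}$$

Write $h_*,p_*$ for the height function and slope of $b$. We label the layer $s$ by its radius $r\in(0,1)$ in the profile $b$, so that

$$h_*=b(r),\qquad p_*=\frac1{\omega r^d},\qquad|ds|=2\gamma\omega(1-r^2)^{\gamma-1}r^{d+1}dr,\qquad(M_b-s)\,p_*=\bar b-b .$$

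Define $\varphi(r)=h(s)$, extended by zero for $r\ge1$. On $(0,1)$ put $\eta=h/h_*$ and $q=p/p_*$.

Convexity gives $h(s)\le s\|\rho\|_\infty/M_b$ and $h_*(s)\ge s/\omega$. Moreover $q\le\omega h'$. Consequently

$$\eta\text{ is bounded},\qquad2\gamma\omega\int_0^1q\,r^{d+1}dr\le\int_0^{M_b}q\,ds<\infty .\tag{S2}$$

The duality condition enters through the identity $b^{m-1}=1-r^2$, which gives

$$m\,h^{m-1}|ds|=\eta^{m-1}d\mu,\qquad d\mu:=2\gamma\omega m\,b(r)\,r^{d+1}dr .\tag{S3}$$

Up to a constant, $\mu$ is the profile $b$ regarded as a measure in dimension $d+2$. By (S1),

$$\int\rho^m=\int\eta^{m-1}d\mu,\qquad S_b=\int d\mu .\tag{S4}$$

### B. The interaction of two layers

Fix $\tau>0$ and set $w(p,p')=\langle u_p,e^{\tau\Delta}u_{p'}\rangle$. We claim that $w$ is concave on $(0,\infty)^2$. This is the Gaussian case of the principle of Ref. [15]. We give a direct proof because we also need the Hessian.

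Let $r,r'$ be the radii of the two balls. Plancherel's formula gives

$$w=\frac d\omega\,(rr')^{-\nu}\int_0^\infty e^{-\tau\xi^2}J_\nu(r\xi)J_\nu(r'\xi)\,\frac{d\xi}\xi .$$

Since $p\,\partial_p=-(r/d)\,\partial_r$, the Bessel recurrence and differential equation give

$$p\,\partial_p\frac{J_\nu(r\xi)}{r^\nu}=\frac{r\xi}d\,\frac{J_{\nu+1}(r\xi)}{r^\nu},\qquad p^2\partial_p^2\frac{J_\nu(r\xi)}{r^\nu}=-\frac{r^2\xi^2}{d^2}\,\frac{J_\nu(r\xi)}{r^\nu}.$$

For $a=\nu,\nu+1$, Weber's integral [19] reads

$$K_a(r,r'):=(rr')^{-\nu}\!\int_0^\infty\! e^{-\tau\xi^2}J_a(r\xi)J_a(r'\xi)\,\xi\,d\xi=\frac{e^{-(r^2+r'^2)/4\tau}}{2\tau(rr')^{\nu}}\,I_a\!\Big(\frac{rr'}{2\tau}\Big).$$

It follows that

$$p^2w_{pp}=-\frac{r^2K_\nu}{\omega d},\qquad p'^2w_{p'p'}=-\frac{r'^2K_\nu}{\omega d},\qquad pp'w_{pp'}=\frac{rr'K_{\nu+1}}{\omega d}.$$

Because $0<I_{\nu+1}<I_\nu$ [19], the Hessian is negative definite. This proves the claim.

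The middle formula can be rewritten as

$$-w_{p'p'}\,|dp'|=K_\nu(r,r')\,r'^{\,d+1}dr' .\tag{S5}$$

The right side is the kernel of the heat semigroup acting on radial functions in $\mathbb R^{d+2}$. We denote that semigroup by $T_\tau$.

Finally, for any continuous radial $f$,

$$\langle u_p,f\rangle=\bar f(r),\qquad p\,\partial_p\langle u_p,f\rangle=\bar f(r)-f(r).\tag{S6}$$

## II. Proof of the sharp inequality

Write $D[\rho]=\langle\rho^m,A\rho\rangle$. We first take $\rho$ bounded, with mass $M_b$. By (6),

$$D[\rho]=\frac1{|\Gamma(-\gamma)|}\int_0^\infty D_\tau[\rho]\,\frac{d\tau}{\tau^{1+\gamma}},\qquad D_\tau[\rho]=\langle\rho^m,(1-e^{\tau\Delta})\rho\rangle .$$

### A. The bound at fixed $\tau$

Riesz's inequality, (S1), (S3) and $\langle u_p,u_{p'}\rangle=\min\{p,p'\}$ give

$$D_\tau[\rho]\ge D_\tau[\rho^\sharp]=\int\eta^{m-1}L\,d\mu,\qquad L(s)=\int_0^{M_b}\big[\min\{p(s),p(s')\}-w(p(s),p(s'))\big]ds' .$$

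Since $p$ is nondecreasing, the first term of $L$ is exactly

$$h(s)+(M_b-s)\,p(s)=\varphi+q\,(\bar b-b).$$

In the second term we bound $w$ by its tangent plane at $(p_*(s),p_*(s'))$. Put $b_\tau=e^{\tau\Delta}b$. By (S1) and (S6), the constant term integrates to $\bar b_\tau$, and the term linear in $p(s)-p_*(s)$ integrates to $(q-1)(\bar b_\tau-b_\tau)$. The remaining term is

$$\int_0^{M_b}w_{p'}\big(p_*(s),p_*(s')\big)\,(h-h_*)'(s')\,ds'=T_\tau(\varphi-b)(r).$$

Here we integrated by parts and used (S5). There are no boundary terms: $h=h_*=0$ at $s'=0$, while $h-h_*$ is bounded and $w_{p'}\to0$ as $s'\to M_b$, by (S6).

With $f_\tau=b-b_\tau$, these contributions combine to give

$$L\ge(1-T_\tau)(\varphi-b)+\bar f_\tau+(q-1)(\bar f_\tau-f_\tau).\tag{S7}$$

We now substitute $\varphi=b\eta$. The symmetry of $K_\nu$ and the form of $\mu$ in (S3) yield

$$\int\eta^{m-1}\big[\eta\,T_\tau b-T_\tau(b\eta)\big]d\mu=\gamma\omega m\int_0^1\!\!\int_0^1\big[\eta(r)^{m-1}-\eta(r')^{m-1}\big]\big[\eta(r)-\eta(r')\big]\,b(r)b(r')\,K_\nu\,(rr')^{d+1}dr\,dr'\ \ge0 .$$

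Let $\tilde f_\tau=(1-T_\tau)b$, which is the function $f_\tau$ computed in dimension $d+2$. Combining the last inequality with (S7), we obtain

$$D_\tau[\rho]\ge\int\eta^{m-1}\Big[(\eta-1)\tilde f_\tau+\bar f_\tau+(q-1)(\bar f_\tau-f_\tau)\Big]d\mu .\tag{S8}$$

### B. Integration over $\tau$

The function $b$ is globally $\gamma$-Hölder. Within distance $(1-r)/2$ of a point $x$ with $|x|=r<1$, its second derivatives are $O((1-r)^{\gamma-2})$. Splitting the integral below at $|y|=(1-r)/2$ therefore gives

$$\int_0^\infty|f_\tau(r)|\frac{d\tau}{\tau^{1+\gamma}}\le C\int\frac{|2b(x)-b(x+y)-b(x-y)|}{|y|^{d+2\gamma}}\,dy\le C'(1-r)^{-\gamma}.$$

The same bound holds for $\bar f_\tau$ and $\tilde f_\tau$. Note that $b(r)(1-r)^{-\gamma}$ is bounded. By (2) and Fubini's theorem, $\langle f,Ab\rangle=\Lambda_d\int f$ whenever $|f|\le Cb$. In particular $b\in H^\gamma$ and $D[b]=\Lambda_dS_b$.

Together with (S2), the same bound lets us integrate (S8) against $\tau^{-1-\gamma}d\tau/|\Gamma(-\gamma)|$ term by term. By (2), both $f_\tau$ and $\bar f_\tau$ integrate to $\Lambda_d$, so the term containing $q$ disappears. The function $\tilde f_\tau$ integrates to $\Lambda_{d+2}$. Hence

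$$D[\rho]\ge\Lambda_d\int\eta^{m-1}d\mu+\Lambda_{d+2}\int(\eta^m-\eta^{m-1})\,d\mu .\tag{S9}$$

Now let $\rho\in L^m$ be unbounded, with mass $M_b$. Apply (S9) to $\rho_a=c_a\min\{\rho,a\}$, where $c_a$ restores the mass, so that $c_a\to1$ as $a\to\infty$. By (6), $D[\rho_a]\le c_a^{m+1}D[\rho]$. The height function $c_ah(s/c_a)$ of $\rho_a$ converges pointwise to $h$, and $\int\rho_a^m\to\int\rho^m$. Equation (S4) and Fatou's lemma then give (S9) for $\rho$.

### C. The inequality and its equality cases

Both sides of (7) scale in the same way under $\rho\mapsto a\rho(\cdot/R)$. We may therefore assume $M=M_b$ and $S=S_b$.

By (S4), $\int\eta^{m-1}d\mu=\int d\mu$. Jensen's inequality gives $\int\eta^md\mu\ge\int d\mu$, with equality only if $\eta\equiv1$. Thus (S9) gives $D[\rho]\ge\Lambda_dS_b=D[b]$, which is (7).

If equality holds, then $\eta\equiv1$, so $\rho^\sharp=b$ and $D[\rho]=D[\rho^\sharp]<\infty$. Riesz's inequality is then an equality for almost every $\tau$, and $\rho$ is a translate of $b$. This proves (A).

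## III. Bound on the interaction energy

We prove (12). This is a Hardy–Littlewood–Sobolev type bound, and it is essentially contained in the uniqueness results for aggregation–diffusion equilibria [15,20]. We include the argument for completeness.

The equality in (12) follows from scaling and $Y_*=V_*$. For the inequality, we dilate and multiply by $M_b$. It then suffices to show

$$\iint g(x-y)\rho(x)\rho(y)\le\iint g(x-y)b(x)b(y)\tag{S10}$$

for bounded $\rho\ge0$ with finite second moment, mass $M_b$ and $\int\rho^m=S_b$.

Riesz's inequality, the concavity of $w$ and (S6) give

$$\langle\rho,e^{\tau\Delta}\rho\rangle-\langle b,e^{\tau\Delta}b\rangle\le2\int_0^{M_b}(q-1)(\bar b_\tau-b_\tau)\,ds .\tag{S11}$$

For a unit vector $e$ and some $C>0$,

$$g(x)-g(e)=C\int_0^\infty[G_\tau(x)-G_\tau(e)]\,\tau^{-\gamma}d\tau,$$

as one checks by differentiating in $|x|$. For each $x$, the integrand has a fixed sign. Also $\bar b_\tau-b_\tau\ge0$, because $b_\tau$ is radially decreasing. In view of (S2), we may therefore integrate (S11) against $C\tau^{-\gamma}d\tau$.

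The constants cancel on the left, since the masses agree. On the right, $b_\tau$ is replaced by $\Phi=g*b$, and (3) shows that $\bar\Phi-\Phi$ is a positive multiple of $r^2$. The left side of (S10) minus the right side is thus at most a positive multiple of

$$\int_0^{M_b}(q-1)r^2ds=\omega\int_0^{M_b}r^{d+2}(h-h_*)'\,ds=\omega(d+2)\int_0^1(\varphi-b)\,r^{d+1}dr .$$

This is a positive multiple of $\int(\eta-1)\,d\mu$. That integral is nonpositive by Jensen's inequality, because $m-1>1$ and $\int\eta^{m-1}d\mu=\int d\mu$.

## IV. Energy balance along the two flows

We prove (13). Let $\chi_\epsilon$ be an even, nonnegative mollifier supported in $|x|\le\epsilon$. Put

$$\rho_\epsilon=\rho*\chi_\epsilon,\qquad g_\epsilon=g*\chi_\epsilon*\chi_\epsilon,\qquad v=J\nabla g*\rho,\qquad\delta_yf=f(\cdot+y)-f .$$

The map $\rho\mapsto v$ has Fourier symbol $ic\,\xi|\xi|^{2\gamma-2}$. Let $\rho\in\mathcal P$. If $\gamma\ge\frac12$, then $\|v\|_2\le C\|\rho\|_{H^\gamma}$. If $\gamma<\frac12$, then $\nabla g$ is locally integrable and bounded at infinity, so $\|v\|_\infty\le C(1+\|\rho\|_\infty)$. In both cases, Plancherel's formula gives

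$$\|\delta_yv\|_2\le C|y|^{1-\gamma}\|\rho\|_{H^\gamma},\qquad\|\delta_y\rho\|_2\le C|y|^\gamma\|\rho\|_{H^\gamma},\qquad\|\delta_y\rho\|_2=o(|y|^\gamma)\ \text{ as }y\to0.\tag{S12}$$

Next, $-z\cdot\nabla g_\epsilon(z)$ converges to $|z|^{-k}$ for $z\ne0$, and its modulus is at most $C|z|^{-k}$ by scaling. Hence

$$-\int\rho\,x\cdot J\nabla g_\epsilon*\rho=-\frac J2\iint(x-y)\cdot\nabla g_\epsilon(x-y)\,\rho(x)\rho(y)\ \longrightarrow\ Y .\tag{S13}$$

Since $x\rho\in L^1\cap L^2$, this proves the virial identity $-\int\rho\,x\cdot v=Y$.

All time derivatives below are meant in integrated form. Test functions of at most quadratic growth are admissible, by a cutoff and the bound on $V$.

### A. The short-range flow

Testing (9) with $|x|^2/2$ gives $\frac12\dot V=-V+d\int P$.

The kernel $g_\epsilon$ is smooth, with bounded derivatives of every positive order. Testing the equation for $\rho\otimes\rho$ with $g_\epsilon(x-y)$ gives

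$$\frac d{dt}U[\rho_\epsilon]=-\int\rho\,x\cdot J\nabla g_\epsilon*\rho-c\,\langle P*\chi_\epsilon,A\rho_\epsilon\rangle .$$

Since $\rho$ is bounded, both $\rho$ and $P$ lie in $L^2_tH^\gamma_x$. With (S13), we may let $\epsilon\to0$ and obtain $\dot U=Y-c\langle P,A\rho\rangle$. Adding the two identities gives $\dot E_k=-Q$.

The usual weak solution with bounded, compactly supported initial data is regular in our sense. It stays bounded and compactly supported, and $\rho^n\in L^2_tH^1_x$ for every $n>m/2$, by the standard $L^p$ energy estimates [7]. Choose $n$ with $m/2<n<1/\gamma$. The inequality $|a-a'|^n\le|a^n-a'^n|$ and the compact support give $\|\delta_y\rho\|_2\le C(|y|\,\|\nabla\rho^n\|_2)^{1/n}$. Since $1/n>\gamma$, it follows that $\rho\in L^2_tH^\gamma_x$.

### B. The long-range flow

Testing (10) with $|x|^2/2$ gives $\frac12\dot V=-V+Y$.

For the $L^m$ norm we use a commutator estimate in the manner of Constantin, E and Titi [21]. The mollified equation is

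$$\partial_t\rho_\epsilon=\nabla\cdot\big[\rho_\epsilon\,(x+J\nabla g*\rho_\epsilon)+R_\epsilon\big],$$

where

$$R_\epsilon(x)=\frac12\iint\chi_\epsilon(y)\chi_\epsilon(z)\,[\rho(x-y)-\rho(x-z)]\,[z-y+v(x-y)-v(x-z)]\,dy\,dz .$$

Multiplying by $m\rho_\epsilon^{m-1}$ and using (3),

$$\frac1{m-1}\frac d{dt}\int\rho_\epsilon^m=d\!\int\!\rho_\epsilon^m-c\,\langle\rho_\epsilon^m,A\rho_\epsilon\rangle-m\!\int\!\rho_\epsilon^{m-2}\,\nabla\rho_\epsilon\cdot R_\epsilon .$$

Since $m>2$ and $\rho$ is bounded, the modulus of the last term is at most

$$\frac C\epsilon\sup_{|y|\le2\epsilon}\Big(\|\delta_y\rho\|_2\|\delta_yv\|_2+|y|\,\|\delta_y\rho\|_1\Big).$$

By (S12), this tends to zero for almost every $t$ and is dominated by $C(1+\|\rho\|^2_{H^\gamma})$.

For almost every $t$, we also have $\rho_\epsilon\to\rho$ strongly and $\rho_\epsilon^m\to\rho^m$ weakly in $H^\gamma$. The middle term therefore converges, with the same domination. In the limit,

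$$\frac d{dt}\,J'\!\int\rho^m=d\!\int\! P-c\,\langle P,A\rho\rangle .$$

Adding the identity for $V$ gives $\dot E_{k'}=-Q$, and (13) is proved.

For $k>0$, Theorem 1.1 of Ref. [9] constructs solutions of the untrapped equation from any probability measure with finite energy and finite second moment. Away from $t=0$ they are bounded and locally in $L^2_tH^\gamma_x$. After the self-similar change of variables, they are regular solutions of (10) from any positive time on. No uniqueness of solutions is used above.

## V. Summary for the gas on a line

For $d=1$ the dual pairs are $-1<k<1$ and $k'=2/(k+1)$, with couplings chosen so that the supports agree. Their common profile is proportional to $(1-x^2)_+^{(k+1)/2}$. Along regular solutions, the short-range dynamics reduces the excess long-range energy at least as fast as $e^{-2t}$. The long-range dynamics never increases the short-range energy, and for $0\le k<1$ it reduces the excess at least as fast as $e^{-2t}$. The gases with $-2<k\le-1$ have $\gamma_k\le0$ and no partner at finite $k'$.
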